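# A Factor-of-Two Law for Laplace and Collapsed Gibbs Algorithms in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Summary**

Integrating parameters out of a Gibbs algorithm, exactly or by a Laplace expansion, is a standard remedy for slow convergence in latent variable models. We determine how much it gains when the latent variables are then updated one individual at a time. We consider $n$ independent individuals, finitely many latent states and a parameter of fixed dimension. The completed model must be regular and the posterior must stay away from the boundary of the parameter space, but the observed model may be singular, non-identified or misspecified. The chains start from a bounded density with respect to the posterior and run for $t$ iterations, where $t\to\infty$ and $\log t=o(n)$.

We prove that, if all parameters are integrated out and the individuals are visited in a fixed balanced order, then $t$ iterations are asymptotically equal in total variation to $2t$ iterations of the ordinary Gibbs algorithm. With a random scan there is no gain. If only the nuisance parameters are integrated out, the gain in mean squared error for slowly mixing quantities lies between one and two, provided $t\le n^2$ when the integration is approximate. The proofs approximate each algorithm by a Langevin diffusion on the marginal posterior.

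*Some key words: Collapsed Gibbs sampler; Data augmentation; Diffusion approximation; Laplace approximation; Singular models; Systematic scan*

# 1 INTRODUCTION

Gibbs algorithms for latent variable models are easy to write down and often slow. The slowest cases include those where the data say little about some parameter, as in overfitted mixtures or hidden Markov models with overlapping states. It is then common to integrate some parameters out. This makes the algorithm harder to implement, so it matters how much is gained.

Suppose that individual $i$, $1\le i\le n$, has an observation $X_i$ and a latent variable $S_i$, and that the joint density is

$$h(\lambda)\,\pi(\theta)\prod_{i=1}^n p(S_i|\lambda)f(X_i|\theta,S_i).$$

Write $\eta=(\lambda,\theta)$ and $S=(S_1,\dots,S_n)$. An iteration of the Gibbs, or data augmentation, algorithm $M_0$ has two steps:

1. draw $\eta$ given $(S,X)$;
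2. draw $S$ given $(\eta,X)$.

Let $g(X|S)$ be the likelihood with $\theta$ integrated out. The collapsed algorithm $M_1$ has target proportional to $g(X|S)p(S|\lambda)h(\lambda)$. Under this target the $S_i$ are dependent, so we take an iteration to be the usual sweep:

1. draw $\lambda$ given $S$;
2. for $i=1,\dots,n$ in turn, draw $S_i$ given $(\lambda,S_{-i},X)$.

Guihenneuc-Jouyaux and Rousseau (2005) proposed replacing $g$ by its Laplace approximation, which gives the Laplace algorithm $M_L$. They proved that its target is close to the posterior, assuming regularity of the completed model only. Their purpose was faster convergence, and on this point their evidence was a simulation in which 20000 iterations of $M_L$ matched about 40000 iterations of $M_0$. They write the update of $S$ as a single step. Our results concern its implementation by the sweep above.

Liu, Wong and Kong (1994) and Liu (1994) showed that collapsing does not increase the norm of the transition operator, without measuring the gain. Most quantitative results need a nondegenerate information matrix. Under this condition Sahu and Roberts (1999) and Ascolani and Zanella (2024) study $M_0$ through a Gaussian approximation, and Jonasson (2026) finds sharp mixing times for random scan collapsed samplers in multinomial mixtures.

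In degenerate problems, diffusion limits are known for particular models. Kamatani (2011) treats $M_0$ for a mixture with one unknown weight close to zero. Ascolani, Manildo and Zanella (2025) treat the random scan collapsed sampler for mixture weights in the absence of data.

A factor of two has also been met in related comparisons. It appears between deterministic and random scans of certain Gaussian targets (Roberts and Sahu (1997)), and empirically between incremental and ordinary EM (Neal and Hinton (1998)). Blanca and Rafid (2026) obtain a speed-up of at least two for the systematic scan over the random scan in the subcritical mean-field Potts model.

We prove that the ratio reported by Guihenneuc-Jouyaux and Rousseau is the limit of what collapsing can achieve in a large class of slow problems. As in their work, regularity is required only of the completed model. We also require that the posterior avoid the boundary, that the starting density be bounded, and that the run length be subexponential in $n$.

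Under these conditions $M_0$ is close in total variation to a Langevin diffusion whose mobility is the inverse of the complete information. For a fixed balanced order, $M_1$ and $M_L$ are close to the same diffusion with the mobility of $\theta$ doubled. We make no assumption on the shape of the set of maximizers of the likelihood, on the posterior contraction rate, or on the existence of a scaling limit. The algorithms can thus be compared exactly in problems where the mixing time of none of them is known.

Section 2 gives the assumptions and the results, first for a fixed order and then for other scans. Section 3 checks the assumptions for a class of models. The proofs are in the Appendices.

# 2 SPEED OF THE LAPLACE ALGORITHM

## 2.1 Notation

The data are fixed, and the data and likelihood may change with $n$. The parameter $\eta$ lies in a fixed open set $\Omega=L\times\Theta\subset\mathbb R^d$. The prior densities $h$ and $\pi$ are fixed, proper, positive and smooth. Each $S_i$ ranges over a finite set of bounded size. For longitudinal data, $S_i$ is the whole trajectory of individual $i$.

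Let $l_i(\eta,s)$ be the completed log-likelihood of individual $i$. We assume that it is smooth in $\eta$ and is the sum of a function of $(\lambda,s)$ and a function of $(\theta,s)$. We speak of *full collapsing* when $\lambda$ is absent, so that all parameters, including those of the latent process, belong to $\theta$.

Let $\Pi$ be the posterior law of $(\eta,S)$, or any of its marginals. Let $E$ be expectation under $\Pi$ and $\|\cdot\|$ the norm of $L^2(\Pi)$. Given $\eta$, the $S_i$ are independent with laws $p_i(s|\eta)\propto e^{l_i(\eta,s)}$. Given $S$, the parameters $\lambda$ and $\theta$ are independent. Put

$$\ell(\eta)=\frac1n\sum_i\log\sum_s e^{l_i(\eta,s)},\qquad \xi_i=\nabla\log p_i(S_i|\eta),\qquad V_i(\eta)=E(\xi_i\xi_i^T|\eta).$$

The observed, missing and complete information matrices are

$$I=-\nabla^2\ell,\qquad V=\frac1n\sum_iV_i,\qquad J=I+V=-\frac1n\sum_iE(\nabla^2l_i|\eta).$$

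The matrix $J$ is block diagonal, with blocks $J_\lambda$ and $J_\theta$.

We write $Z=(\lambda,S)$ and $Z_{-i}=(\lambda,S_{-i})$. The algorithm $M_L$ is $M_1$ with $g$ replaced by $\tilde g=\mathbb I_B\,\hat g$. Here $\hat g$ is the Laplace approximation and $B$ is a set of configurations on which it is reliable. If no value of $S_i$ puts $S$ in $B$, then $S_i$ is drawn uniformly. We denote by $\mu M^t$ the law of $Z$ after $t$ iterations of algorithm $M$ started from $\mu$.

## 2.2 Comparison With The Gibbs Algorithm

### 2.2.1 Fixed Order

Fix integers $t=t_n\to\infty$ with $\log t=o(n)$. A sequence is called *negligible* if it is $o((nt)^{-a})$ for every $a>0$. Fix a bounded open set $U$ with $\bar U\subset\Omega$, and put $\ell^*=\max_{\bar U}\ell$. We assume the following for $n$ large.

**[H]** For some fixed compact $K\subset U$, $\Pi(\eta\notin K)$ is negligible.

**[A1]** On a fixed neighbourhood of $\bar U$, the functions $l_i(\cdot,s)$ and their derivatives up to order three are bounded by numbers $\Lambda_i\ge1$ with $\sum_i\Lambda_i^4=O(n)$.

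**[A2]** The eigenvalues of $J$ are bounded below on $U$ by a positive constant.

**[A3]** For each compact $K'\subset U$ and each $r>0$ there is $c>0$ such that
$$E\{\Pi(|\eta'-\eta|>r\mid S)\mid\eta\}\le e^{-cn}$$
whenever $\eta\in K'$ and $\ell(\eta)\ge\ell^*-c$. Here $\eta'$ is a new draw from the posterior given $S$.

**[A4]** $\sum_{j\in F}(V_j-V)=o(n)$, uniformly on $U$ and over all intervals $F\subset\{1,\dots,n\}$.

**[L]** $\hat g=g\,\{1+O(n^{-1})\}$ uniformly on $B$, and $\Pi(S\notin B)$ is negligible.

Condition [H] keeps the posterior away from the boundary. Conditions [A1]–[A3] say that the completed model is regular. Condition [A4] defines a balanced order; it may fail if the data have been sorted. Condition [L] is trivial for $M_1$, so every statement about $M_L$ also applies to $M_1$. No lower bound on $I$ is assumed.

For $\kappa\in\{1,2\}$, let

$$A_\kappa=\begin{pmatrix}J_\lambda^{-1}&0\\0&\kappa J_\theta^{-1}\end{pmatrix},\qquad \mathcal E_\kappa(\varphi)=\frac1nE(\mathbb I_U\,\nabla\varphi\cdot A_\kappa\nabla\varphi).$$

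The domain of $\mathcal E_\kappa$ consists of the functions $\varphi(\eta)\in L^2(\Pi)$ whose restriction to $U$ is in the Sobolev space $H^1(U)$. This is a Dirichlet form, and its generator $\mathcal L_\kappa$ defines a self-adjoint Markov semigroup. Inside $U$,

$$\mathcal L_\kappa\varphi=\frac{1}{n\Pi(\eta)}\operatorname{div}\{\Pi(\eta)A_\kappa\nabla\varphi\}.$$

It describes a Langevin diffusion for the marginal posterior, reflected at the boundary of $U$.

Let $\mu$ be a law for $Z$ with density $q$ with respect to $\Pi$, and put $\bar q=E(q|\eta)$. We write $\mu_{\kappa,t}$ for the law of $Z$ under $(e^{t\mathcal L_\kappa}\bar q)\,\Pi$. It is obtained by running the diffusion for time $t$ from $\bar q\,\Pi$ and then drawing $S$ given $\eta$.

**Theorem 1** *Assume* [H], [A1]–[A4] *and* [L], *and fix $C_0<\infty$. Uniformly over initial laws $\mu\le C_0\Pi$,*

$$\|\mu M_0^t-\mu_{1,t}\|_{TV}\to0,\qquad \|\mu M_L^t-\mu_{2,t}\|_{TV}\to0 .$$

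*In particular, under full collapsing,*

$$\|\mu M_L^{t}-\mu M_0^{2t}\|_{TV}\to0 .$$

*Proof of Theorem 1*: See Appendices A–C. The last assertion follows from the first two, applied at times $2t$ and $t$, since $\mathcal L_2=2\mathcal L_1$ under full collapsing.

The constant has a simple explanation. In $M_0$, each $S_i$ is drawn using latent variables that are one sweep old. In $M_L$, it is drawn using latent variables whose average age is half a sweep. Along directions where the likelihood is nearly flat, halving this delay doubles the speed.

The difficulty is that $t$ can exceed any power of $n$, so errors of polynomial size cannot be summed over iterations. We use the perturbed test function method of Papanicolaou, Stroock and Varadhan (1977), with an explicit corrector that records the age of each latent variable. We then bound the error of a sweep by the energy which that sweep dissipates. These energies have a bounded sum, however long the run. $\square$

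For a fixed regular model both algorithms settle within a mode in a bounded number of iterations from such a start, and the last assertion says little. Its content lies in the slow cases, including sequences of weakly identified models. It holds at all their subexponential time scales.

We next compare Monte Carlo errors. Let $u=u_n(\eta)$ satisfy $Eu=0$, $\|u\|\le1$ and $|u|\le n$. Start an algorithm from its stationary law, and let $u_k$ be the posterior expectation of $u$ given the state at iteration $k$. This is just the current value of $u$ for $M_0$, or when $u$ depends only on $\lambda$.

For an independent geometric run length $N\ge1$ with mean $t$, let $\sigma^2(t)$ be the expectation of $t^{-1}(\sum_{0\le k<N}u_k)^2$. Thus $\sigma^2(t)/t$ measures the mean squared error of a run, including any bias of $M_L$. We write $\sigma_0^2$ and $\sigma_L^2$ for its values under $M_0$ and $M_L$.

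**Theorem 2** *Assume* [H], [A1]–[A4] *and* [L], *and that either $t\le n^2$ or $\tilde g=g$. If $\sigma_0^2(t)\to\infty$, then*

$$\sigma_0^2(t)\sim2E\{u\,(t^{-1}-\mathcal L_1)^{-1}u\},\qquad \sigma_L^2(t)\sim2E\{u\,(t^{-1}-\mathcal L_2)^{-1}u\},$$

*and*

$$\{1+o(1)\}\frac{\sigma_0^2(2t)}{2t}\ \le\ \frac{\sigma_L^2(t)}t\ \le\ \{1+o(1)\}\frac{\sigma_0^2(t)}t .$$

*Under full collapsing the first inequality is an asymptotic equality. The condition $\sigma_0^2(t)\to\infty$ holds whenever $u$ is the standardized version of a fixed bounded Lipschitz function $a(\eta)$ with $n\operatorname{Var}_\Pi(a)\to\infty$.*

*Proof of Theorem 2*: See Appendix D. $\square$

### 2.2.2 Other Scans

Consider full collapsing, and allow each sweep to visit the individuals in its own order. Give each individual a stamp $T_i$, initially zero. When $S_i$ is updated, replace $T_i$ by

$$1+\bar T,\qquad\text{where } \bar T=n^{-1}\textstyle\sum_jT_j$$

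is computed just before the update. Let $\mathcal T_k$ be the value of $\bar T$ after $k$ sweeps. This clock depends only on the orders, and not on the model or the data. We need a version of [A4] for changing orders.

**[A4′]** The bound in [A4] holds uniformly over $k\le t$ and over all sets $F$ that are intervals in the order of sweep $k$, or intersections of such an interval with an interval in the order of sweep $k-1$.

**Theorem 3** *Assume full collapsing,* [H], [A1]–[A3] *and* [L], *and let $\mu\le C_0\Pi$.*

*(i) Under* [A4′], *the law of $S$ after $t$ sweeps of the Laplace algorithm is within $o(1)$ of $\mu M_0^{\lfloor\mathcal T_t\rfloor}$ in total variation.*

*(ii) For all choices of orders, $t\le\mathcal T_t\le2t$. For independent uniformly random orders, $\mathcal T_t/t\to e-1$ in probability.*

*(iii) The law of $S$ after $nt$ Laplace updates, at indices drawn independently and uniformly, is within $o(1)$ of $\mu M_0^t$ in total variation.*

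*Proof of Theorem 3*: See Appendix E. $\square$

A fixed order is therefore asymptotically optimal among balanced sweeps. Collapsing combined with a random scan gains nothing over $M_0$.

# 3 EXAMPLES

The assumptions are easy to check when the completed log-likelihood is concave. Let $\hat\theta_S$ be the maximum likelihood estimate given $S$, and $\hat J_S$ the negative Hessian of the completed log-likelihood in $\theta$ at that point.

**Proposition 1** *Let $\Omega$ be convex, let the $X_i$ be independent with an arbitrary common law, and let $l_i(\eta,s)=l(\eta,s,X_i)$ be concave in $\eta$. Assume that:*

*(a) on each compact subset of $\Omega$, $l$ and its derivatives up to order four are bounded by a function of $X_i$ with a finite fourth moment;*

*(b) the mean of $J(\eta)$ over the data is positive definite for every $\eta$;*

*(c) for some compact $K\subset\Omega$ and some $\eta_0\in K$, $\limsup_n\{\sup_{K^c}\ell-\ell(\eta_0)\}<0$ almost surely.*

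*Take any bounded open $U\supset K$ with $\bar U\subset\Omega$. For a small enough constant $a>0$, let $B$ be the set where $\hat\theta_S$ exists, lies in the projection of $\bar U$, and $\hat J_S$ has all eigenvalues at least $an$. Then, for any given $t\to\infty$ with $\log t=o(n)$, conditions* [H], [A1]–[A4] *and* [L] *hold almost surely. So does* [A4′] *if the orders are chosen independently of the data.*

*Proof of Proposition 1*: See Appendix F. $\square$

A first example is an equally weighted mixture of $k\ge2$ unit-variance Gaussians with unknown means, fitted to standard Gaussian data. Its Fisher information is singular at the truth. Conditions (a) and (b) are immediate. For (c), compactify each mean by adding $\pm\infty$. If a mean is infinite, the mixture has mass at most $1-1/k$, so its expected log-likelihood ratio is at most $\log(1-1/k)$ by Jensen's inequality. Wald's finite covering argument then gives (c). The theorems therefore hold for every smooth positive proper prior, conjugate or not.

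Concavity also holds, in natural parameters, for mixtures of exponential families with unknown weights, for latent class models, and for discrete-time hidden Markov models with exponential family errors and bounded follow-up. In these models (c) can fail, because the maximizers of the likelihood may extend to empty states.

Suppose that $\Omega=\mathbb R^d$ and that the likelihood is bounded. Then (c) can be enforced by a smooth truncation of the prior. Multiply the prior by $\exp\{-nb_1(\lambda)-nb_2(\theta)\}$, where $b_1,b_2\ge0$ are smooth and convex, vanish on balls as large as desired, and tend to infinity. Absorbing $b_1+b_2$ into each $l_i$ gives (c) at once. With such a prior, and under (a) and (b), the theorems apply however overfitted, unidentified or misspecified the model is.

# 4 CONCLUSIONS

Under our assumptions, integrating out a block of parameters doubles its mobility in a fixed-order sweep and leaves that of the other parameters unchanged. A Laplace expansion gives the same acceleration as exact integration, and its errors do not accumulate over subexponential runs. Neither method changes the order of magnitude of a long running time. Collapsing therefore pays, in this setting, only if a collapsed sweep costs less than two Gibbs iterations.

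The results do not cover posteriors that reach the boundary, arbitrary starting points, or parameters of growing dimension. Nor do they cover moves that change many latent variables jointly, which collapsing may make possible. Finally, our proof uses the near concavity of $\ell$ on the region visited by the chain. This fails at saddle points between well separated modes, and we make no claim about the exponential times needed to cross them.

# APPENDIX A: PRELIMINARY ESTIMATES

The algorithm $M_0$ is the case of $M_1$ in which all of $\eta$ plays the role of $\lambda$, and $M_1$ is the case $\tilde g=g$ of $M_L$. It is therefore enough to treat $M_L$, allowing $\lambda$ or $\theta$ to be absent. We drop the index $\kappa$, which is $2$ except in Appendix E.

Below, $C$ and $c$ are positive constants and $\omega$ is a negligible sequence. Bounds are uniform in $i$ and in the functions considered. Negligibility is preserved by square roots and by multiplication by powers of $nt$, and $e^{-cn}$ is negligible.

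On $U$, condition [A1] gives

$$|\xi_i|\le C\Lambda_i,\qquad |\nabla\xi_i|+|V_i|\le C\Lambda_i^2,\qquad p_i(s|\eta)\ge e^{-Cn^{1/4}}.$$

It also bounds $J$, $\nabla J$ and the first three derivatives of $\ell$. We have $E(\xi_i|\eta)=0$ and $E(\nabla\xi_i|\eta)=-V_i$.

Choose $\delta\to0$ with $\delta\ge n^{-1/4}$ and $n\delta/\log(nt)\to\infty$. Let

$$\chi(\eta)=\chi_0(\eta)\,\chi_1\{(\ell^*-\ell(\eta))/\delta\},$$

where $\chi_0$ and $\chi_1$ are fixed smooth functions with values in $[0,1]$. We take $\chi_0=1$ on $K$, with compact support in $U$. We take $\chi_1=1$ on $(-\infty,1/2]$ and $\chi_1=0$ on $[1,\infty)$. Let $W$ be the support of $\chi$.

Integrating over a ball of radius $1/n$ about a maximizer shows that the normalizing constant of the posterior is at least $cn^{-d}e^{n\ell^*}$. Hence

$$\Pi(\chi<1)\le\omega,\qquad |\nabla\chi|\le Cn^{1/4}\,\mathbb I_{\chi<1}. \tag{1}$$

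For $\eta\in W$ and $|x|=\delta^{1/3}$ we have $\ell(\eta+x)+\ell(\eta-x)-2\ell(\eta)\le2\delta$. By Taylor's formula,

$$\text{the eigenvalues of } I \text{ on } W \text{ lie in } [-C\delta^{1/3},\,C]. \tag{2}$$

Call $\varphi$ *admissible* if it is in the domain of $\mathcal L$, $|\varphi|\le nt$ and $\|\mathcal L\varphi\|\le nt$. To such a function we attach

$$\psi=\chi\varphi,\qquad v=n^{-1}\chi A\nabla\varphi .$$

We write $\varepsilon(\varphi)$ for any quantity of the form $\{C\|\mathcal L\varphi\|^2+o(1)\mathcal E(\varphi)\}^{1/2}$. The adjoint of the gradient is $\nabla^*v=-\operatorname{div}v-v\cdot\nabla\log\Pi(\eta)$, so that

$$\nabla^*v=-\chi\mathcal L\varphi-n^{-1}\nabla\chi\cdot A\nabla\varphi. \tag{3}$$

The first lemma says that slowly evolving functions are nearly linear at scale $n^{-1/2}$, and vary mainly in directions where $I$ is small.

**Lemma 1** *For admissible $\varphi$, we have $nE|v|^2\le C\mathcal E(\varphi)$ and $E|\nabla v|^2+nE|Iv|^2\le\varepsilon(\varphi)^2$.*

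*Proof*: The first bound follows from [A2]. By interior elliptic regularity, $v$ is in $H^1$ with compact support. Two integrations by parts, first for smooth fields and then by density, give Bochner's identity

$$\|\nabla^*v\|^2=E\operatorname{tr}\{(\nabla v)^2\}-E(v\cdot\nabla^2\log\Pi\;v).$$

By (1) and (3), the left side is at most $\varepsilon(\varphi)^2$.

Write $\nabla v=n^{-1}\chi A\nabla^2\varphi+G$. Then $E|G|^2\le Cn^{-1/2}\mathcal E(\varphi)$ by (1). For symmetric $\Sigma$, in Frobenius norm,

$$\operatorname{tr}\{(A\Sigma)^2\}=|A^{1/2}\Sigma A^{1/2}|^2\ge c|A\Sigma|^2.$$

Therefore $\operatorname{tr}\{(\nabla v)^2\}\ge c|\nabla v|^2-C|G|^2$. Finally $-\nabla^2\log\Pi=nI+O(1)$, and (2) gives $v\cdot Iv\ge c|Iv|^2-o(1)|v|^2$. Substituting these bounds proves the lemma. $\square$

A subscript $\theta$ or $\lambda$ on a vector denotes the corresponding block.

**Lemma 2** *Let the function $Y(\eta,S)$ and the vector $y(\eta)$, of the dimension of $\theta$, be $H^1$ in $\eta$ and vanish outside $W$. Put $Y^*=\max_S|Y|$.*

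*(a) $E\operatorname{Var}(Y|\lambda,S)\le Cn^{-1}E|\nabla_\theta Y|^2+\omega\|Y^*\|^2$, and the same holds with $\lambda$ and $\theta$ exchanged.*

*(b) If $Y$ does not depend on $S_i$, then $R=E(Y+y\cdot\xi_{i,\theta}|Z)-E(Y|Z_{-i})$ satisfies*

$$\|R\|^2\le\frac{C\Lambda_i^2}{n^2}E\left\{|\nabla_\theta Y+nJ_\theta y|^2+n|\nabla y|^2+o(n^2)|y|^2\right\}+\omega\,(\|Y^*\|^2+E|y|^2).$$

*(c) $\sum_iE\log\{p_i(S_i|\eta)/\Pi(S_i|Z_{-i})\}\le C$.*

*Proof*: Fix a small $r>0$. In this proof exponential rates may depend on $r$, but $C$ does not, and derivatives are in $\theta$. Let $m$ denote the law, and the density, of $\theta$ given $Z_{-i}$. Call $Z_{-i}$ *good* if there is $\theta_0$ with $(\lambda,\theta_0)\in W$ such that

$$m(|\theta-\theta_0|>r)\le e^{-cn},\qquad |\nabla^2\log m+nJ_\theta|\le Crn\quad\text{on }|\theta-\theta_0|\le3r. \tag{4}$$

Given $\eta=(\lambda,\theta)\in W$, the choice $\theta_0=\theta$ satisfies (4) except with exponentially small probability. The first property follows from [A3] and Markov's inequality. Indeed, $m$ is a mixture of the laws $\Pi(d\theta|S_{-i},S_i=s)$, and each $s$ has probability at least $e^{-Cn^{1/4}}$ given $\eta$. The second follows from Hoeffding's inequality at the centre and the bound on third derivatives.

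For good $Z_{-i}$, choose one such $\theta_0$. Take a closed ball $\mathbb B$ about it, of radius between $2r$ and $3r$, on whose boundary the surface integral of $m$ is at most $e^{-cn}/r$. Any two centres satisfying (4) are within $2r$ of each other. So the event $\mathcal G=\{Z_{-i}\text{ good},\ \theta\in\mathbb B\}$ satisfies

$$\Pi(\mathcal G^c|\eta)\le e^{-cn},\qquad\eta\in W. \tag{5}$$

Let $\nu$ be $m$ conditioned on $\mathbb B$. The inequality of Brascamp and Lieb (1976) implies that a density on a convex set, whose negative log-Hessian has eigenvalues at least $a$, has Poincaré constant at most $1/a$. By (4) and [A2],

$$\operatorname{Var}_\nu(F)\le Cn^{-1}\nu(|\nabla F|^2). \tag{6}$$

The same construction applies to $\theta$ given $(\lambda,S)$, and to $\lambda$ given $(\theta,S)$.

(a) Predict $Y$ by $\nu(Y)$ on good configurations and by zero otherwise. On $\mathcal G$, bound the mean squared error by (6). Its remaining part is at most $e^{-cn}\|Y^*\|^2$, by (4) and (5).

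(b) Put $p_s=p_i(s|\lambda,\cdot)$ and $\bar p_s=m(p_s)$, and let $R(s)$ be the value of $R$ when $S_i=s$. Bayes' formula gives

$$\bar p_sR(s)=\operatorname{Cov}_m(Y,p_s)+m(y\cdot\nabla p_s).$$

Suppose that $Z_{-i}$ is good. Put $\bar y=\nu(y)$ and $Y'=Y-\bar y\cdot\nabla\log m$. Replace $m$ by $\nu$, and integrate the term $\operatorname{Cov}_\nu(\bar y\cdot\nabla\log m,p_s)$ by parts. By the Cauchy–Schwarz inequality and the choice of $\mathbb B$,

$$\bar p_sR(s)=\operatorname{Cov}_\nu(Y',p_s)+\nu\{(y-\bar y)\cdot\nabla p_s\}+O\left[e^{-cn}\{m(Y^2+|y|^2)\}^{1/2}\right].$$

Moreover,

$$\nabla Y'=(\nabla Y+nJ_\theta y)-nJ_\theta(y-\bar y)-(\nabla^2\log m+nJ_\theta)\bar y .$$

Apply (6) to $Y'$, $p_s$ and $y$, and use $\nu(|\nabla p_s|^2)\le C\Lambda_i^2\bar p_s$. This gives

$$\{\bar p_sR(s)\}^2\le\frac{C\Lambda_i^2\bar p_s}{n^2}\,m\left(|\nabla Y+nJ_\theta y|^2+n|\nabla y|^2+r^2n^2|y|^2\right)+e^{-cn}m(Y^2+|y|^2).$$

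Divide by $\bar p_s\ge e^{-Cn^{1/4}}$, sum over $s$, and take expectations. By Jensen's inequality and (5), configurations that are not good contribute at most $e^{-cn}(\|Y^*\|^2+E|y|^2)$. Since $\log(nt)=o(n)$, we can let $r\to0$ so slowly that all the exponential terms remain negligible. This proves (b).

(c) The $i$th term is the minimum, over all predictive laws based on $Z_{-i}$, of the mean Kullback–Leibler divergence from $p_i(\cdot|\eta)$ to that law. On good configurations use $p_i(\cdot|\lambda,\nu(\theta))$, mixed with weight $n^{-2}$ with the uniform law. Otherwise use the uniform law.

The divergence is always at most $C\log n$. On $\mathcal G$, Taylor's formula bounds it by $C\Lambda_i^2|\theta-\nu(\theta)|^2+2n^{-2}$. By (1), (5) and (6), its mean is at most $C\Lambda_i^2/n$. $\square$

Applying (a) to $\psi$ and using (1), we get for admissible $\varphi$

$$\|\varphi-E(\varphi|Z)\|^2\le C\mathcal E(\varphi)+\omega. \tag{7}$$

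# APPENDIX B: THE ERROR OF ONE SWEEP

Let $\tilde\Pi$ be the target of $M_L$, with expectation $\tilde E$ and norm $\|\cdot\|_\sim$. By [L], the density $\rho=d\tilde\Pi/d\Pi$ is a function of $S$ of the form $\mathbb I_B\{1+O(n^{-1})\}$.

Let $P_0,P_1,\dots,P_n$ be the Markov operators that update $\lambda,S_1,\dots,S_n$. They are orthogonal projections in $L^2(\tilde\Pi)$, and $P_if$ does not depend on the updated coordinate. If $\lambda$ is absent, $P_0$ is the identity. Put

$$P=P_0P_1\cdots P_n,\qquad D(f)^2=\|f\|_\sim^2-\|Pf\|_\sim^2,\qquad Z_{-0}=S.$$

With $c_j=1/2-j/n$, the corrector is

$$H\varphi=\sum_{j=1}^nc_j\,v_\theta\cdot\xi_{j,\theta}.$$

It is linear in $\varphi$. Conditional independence of the $\xi_j$ gives $\|H\varphi\|^2\le C\mathcal E(\varphi)$.

**Lemma 3** *For admissible $\varphi$ and every function $f(Z)$ with $|f|\le nt$,*

$$\left|E\{(f-Pf)(\rho\varphi+H\varphi)\}+E(Pf\,\mathcal L\varphi)\right|\le D(f)\,\varepsilon(\varphi)+\omega .$$

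*Proof*: Set $f_n=f$, $f_{i-1}=P_if_i$ and $e_i=f_i-f_{i-1}$ for $i=n,\dots,0$. Then $f_{-1}=Pf$, and $\sum_i\|e_i\|_\sim^2=D(f)^2$ by Pythagoras' theorem. Define

$$H_i=H\varphi+\sum_{j>i}v\cdot\xi_j,\qquad0\le i\le n .$$

These functions also satisfy $\|H_i\|^2\le C\mathcal E(\varphi)$.

For $i\ge1$ we have $E\{f_{i-1}(H_{i-1}-H_i)\}=E(f_{i-1}\,v\cdot\xi_i)=0$, because $f_{i-1}$ does not depend on $S_i$. Since $Pf$ depends only on $S$,

$$E\Big(Pf\sum_jv\cdot\xi_j\Big)=E\{v\cdot\nabla E(Pf|\eta)\}=E(Pf\,\nabla^*v).$$

Summation by parts thus gives the exact identity

$$\sum_{i=0}^nE\{e_i(\rho\psi+H_i)\}=E\{(f-Pf)(\rho\psi+H\varphi)\}-E(Pf\,\nabla^*v). \tag{8}$$

By (1), (3) and the Cauchy–Schwarz inequality, the right side differs from the expression in the lemma by at most $\omega$.

Put $R_i=E(\psi+H_i|Z)-E(\psi+H_i|Z_{-i})$. Since $E(\rho e_i|Z_{-i})=0$, the $i$th term on the left of (8) equals $E(\rho e_iR_i)+E\{(1-\rho)e_iH_i\}$. The left side is therefore bounded in absolute value by

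$$CD(f)\Big\{\sum_{i=0}^n\|R_i\|^2+n^{-1}\mathcal E(\varphi)\Big\}^{1/2}+\omega .$$

It remains to prove that

$$\sum_{i=0}^n\|R_i\|^2\le\varepsilon(\varphi)^2+\omega. \tag{9}$$

Fix $i$. Write $H_i=\sum_jw_j\cdot\xi_j$, where $w_j=c_j(0,v_\theta)+\mathbb I_{j>i}v$, and let $Y_i=\psi+\sum_{j\ne i}w_j\cdot\xi_j$. Use $\simeq$ for equality up to a term whose mean square is at most $n\varepsilon(\varphi)^2+\omega$. We claim that

$$\nabla Y_i\simeq nA^{-1}v-\sum_jV_jw_j. \tag{10}$$

The difference between the two sides is

$$\varphi\nabla\chi+\sum_{j\ne i}(\nabla w_j)^T\xi_j+\sum_{j\ne i}(\nabla\xi_j+V_j)w_j+V_iw_i,$$

with the last term absent when $i=0$. The first term has negligible mean square. Each sum has centred independent terms given $\eta$. By [A1], the last three terms have mean square at most $CnE(|\nabla v|^2+|v|^2)$, and Lemma 1 proves (10).

Condition [A4] and summation by parts give $\sum_jc_jV_j=o(n)$ and $\sum_{j>i}V_j=(n-i)V+o(n)$. Also $nVv=nJv-nIv\simeq nJv$ by Lemma 1. Hence

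$$\nabla Y_i\simeq nA^{-1}v-(n-i)Jv .$$

Since $A^{-1}=\operatorname{diag}(J_\lambda,J_\theta/2)$, we obtain the two cancellations

$$\nabla_\lambda Y_0\simeq0,\qquad \nabla_\theta Y_i+nJ_\theta\,c_iv_\theta\simeq0\quad(i\ge1).$$

For $i\ge1$, Lemma 2(b) with $Y=Y_i$ and $y=c_iv_\theta$ gives $\|R_i\|^2\le n^{-1}\Lambda_i^2\varepsilon(\varphi)^2+\omega$. Here we used Lemma 1 and $Y_i^*\le|\varphi|+Cn|v|$.

For $i=0$, the conditional independence of $\lambda$ and $\theta$ gives $R_0=E\{Y_0-E(Y_0|\theta,S)\mid Z\}$. Lemma 2(a) then yields $\|R_0\|^2\le\varepsilon(\varphi)^2+\omega$. Summing proves (9). $\square$

When $\theta$ is absent, $R_i=0$ for $i\ge1$ and $H\varphi=0$. So [A4] is not needed for $M_0$.

# APPENDIX C: PROOF OF THEOREM 1

We first show that a bounded function which loses little energy in a sweep is close to a function of $\eta$ with small energy $\mathcal E$.

**Lemma 4** *Let $Q$ be a product of $P_1,\dots,P_n$ in any order. Let $f(S)$ be bounded uniformly in $n$, and put $\bar f=E(f|\eta)$. If $\|f\|_\sim^2-\|Qf\|_\sim^2\to0$, then $\|f-\bar f\|\to0$ and $\mathcal E(\bar f)\to0$.*

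*Proof*: We compare three laws for a pair $(Z,S')$.

- Under $\tilde{\mathbf P}$, $Z\sim\tilde\Pi$ and $S'$ is produced by the sweep $Q$.
- Under $\mathbf P$, $Z\sim\Pi$ and $S'$ is produced by the corresponding exact collapsed sweep.
- Under $\mathbf Q$, $(\eta,S)\sim\Pi$ and $S'$ is a new draw given $\eta$.

Let $Y=\{f(S')-Qf(Z)\}^2$. The hypothesis says that $\tilde{\mathbf P}(Y)\to0$.

If all configurations visited in the sweep belong to $B$, then $d\tilde{\mathbf P}/d\mathbf P\ge(1-C/n)^{n+1}\ge c$. The contrary event has negligible $\mathbf P$-probability, so $\mathbf P(Y)\to0$.

Extend $\mathbf P$ by drawing $\theta$ given $Z$, independently of $S'$. Under $\mathbf Q$, each intermediate configuration, taken together with $\eta$, has law $\Pi$. The relative entropy of $\mathbf Q$ with respect to $\mathbf P$ is therefore exactly the sum in Lemma 2(c). The entropy inequality gives

$$\mathbf Q(Y)\le b^{-1}\{C+\log\mathbf P(e^{bY})\},\qquad b>0.$$

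As $Y$ is bounded, letting $n\to\infty$ and then $b\to\infty$ yields $\mathbf Q(Y)\to0$. Under $\mathbf Q$, $S'$ is independent of $Z$ given $\eta$, so $\|f-\bar f\|^2\le\mathbf Q(Y)$.

Finally $\nabla\bar f=\operatorname{Cov}(f,\sum_j\xi_j\mid\eta)$, which gives $\mathcal E(\bar f)\le C\|f-\bar f\|^2$. $\square$

*Smooth initial densities.* Let $\varphi(\eta)$ and $f(Z)$ be bounded by a fixed constant. We show that, uniformly in $\tau\ge1$ and $0\le m\le t$,

$$\left|E(e^{\tau\mathcal L}\varphi\cdot P^mf)-E(e^{(\tau+m)\mathcal L}\varphi\cdot f)\right|\le C\tau^{-1/2}+o(1). \tag{11}$$

Put $\varphi_k=e^{(\tau+k)\mathcal L}\varphi$, $d_k=\varphi_k-\varphi_{k-1}$, $F_k=P^{m-k}f$ and $a_k=E\{F_k(\rho\varphi_k+H\varphi_k)\}$. Lemma 3 gives

$$|a_k-a_{k-1}|\le D(F_k)\varepsilon(\varphi_k)+C\left\{\|d_k-\mathcal L\varphi_k\|+n^{-1}\|d_k\|+\mathcal E(d_k)^{1/2}\right\}+\omega .$$

By the spectral theorem, $\|(-\mathcal L)^be^{s\mathcal L}\varphi\|\le C_bs^{-b}$ for $b>0$. The three terms in braces are thus of order $(\tau+k)^{-2}$, $n^{-1}(\tau+k)^{-1}$ and $(\tau+k)^{-3/2}$. Their sum over $k$ is at most $C\tau^{-1/2}+Cn^{-1}\log t$.

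For the first term, $\sum_kD(F_k)^2\le C$ by telescoping. Also $\sum_k\|\mathcal L\varphi_k\|^2\le C/\tau$ and $\sum_{k\ge1}\mathcal E(\varphi_k)\le\|\varphi\|^2$. By the Cauchy–Schwarz inequality, its sum is at most $C\tau^{-1/2}+o(1)$. Since $\|H\varphi_k\|\le C\tau^{-1/2}$ and $E|\rho-1|\to0$, this proves (11).

*General initial densities.* Let $\mu=q\Pi$ with $q\le C_0$, and let $|f|\le1$. Write $\approx$ for equality up to $o(1)$, uniformly in $q$ and $f$. Let $P^*=P_n\cdots P_0$ and $q_k=(P^*)^kq$.

For some $m\le\sqrt t$ we have $\|q_m\|_\sim^2-\|q_{m+1}\|_\sim^2\le Ct^{-1/2}$. Then $\|q_m-P_0q_m\|_\sim\to0$, and Lemma 4 applies to $P_0q_m$. So the bounded function $\varphi=E(P_0q_m|\eta)$ satisfies $\|q_m-\varphi\|\to0$ and $\mathcal E(\varphi)\to0$.

Choose $\tau\to\infty$ with $\tau\le\sqrt t$ and $\tau\mathcal E(\varphi)\to0$. Then $\|\varphi-e^{\tau\mathcal L}\varphi\|^2\le\tau\mathcal E(\varphi)\to0$. Put $\Phi=e^{t\mathcal L}E(f|\eta)$. In operator norm, $e^{(t+s)\mathcal L}-e^{t\mathcal L}\to0$ when $s=o(t)$. Using (11), we get

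$$E(qP^tf)\approx\tilde E(q_mP^{t-m}f)\approx E(e^{\tau\mathcal L}\varphi\cdot P^{t-m}f)\approx E(\varphi\Phi)\approx E(q_m\Phi).$$

It remains to replace $q_m$ by $q$. Let $F=E(\Phi|Z)$. Since $\mathcal E(\Phi)\le C/t$, (7) gives $\|F-\Phi\|\to0$. Applying (11) with $\tau=t$ gives $\tilde E(FP^mF)\approx\|F\|_\sim^2$. As $P^m$ is a contraction, $\|P^mF-F\|_\sim\to0$. Hence

$$E(q_m\Phi)\approx\tilde E(qP^mF)\approx E(qF)=E(q\Phi)=E(e^{t\mathcal L}\bar q\cdot f).$$

Taking the supremum over $f$ proves Theorem 1. $\square$

# APPENDIX D: PROOF OF THEOREM 2

Put $f=E(u|Z)$, $\beta=1-1/t$ and $F=\sum_{k\ge0}\beta^kP^kf$. Then $F=f+\beta PF$ and $\|F-PF\|\le C$. Expanding the square that defines $\sigma^2=\sigma^2(t)$ gives

$$\sigma^2=2\tilde E(fF)-\|f\|_\sim^2=D(F)^2+(1-\beta^2)\|PF\|_\sim^2 .$$

Thus $D(F)\le\sigma$ and $\|PF\|_\sim\le\sigma\sqrt t$.

Let $\varphi=(t^{-1}-\mathcal L)^{-1}u$ and

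$$\varsigma^2=2E(u\varphi)=2t^{-1}\|\varphi\|^2+2\mathcal E(\varphi).$$

Then $|F|\le nt$, $\varphi$ is admissible, and $\|\mathcal L\varphi\|\le1$. Substitute $F-PF=f-t^{-1}PF$ and $\mathcal L\varphi=t^{-1}\varphi-u$ into Lemma 3:

$$\left|E(f\varphi)-E(uPF)+E\big[(F-PF)\{(\rho-1)\varphi+H\varphi\}\big]\right|\le\sigma\{C+o(1)\varsigma\}+\omega .$$

By (7), $E(f\varphi)=\varsigma^2/2+O(1+\varsigma)$. Recall that either $\sqrt t\le n$ or $\rho=1$. It follows that

$$E(uPF)=\tilde E(fPF)+O(1+\sigma)=\sigma^2/2+O(1+\sigma),$$

and that the third expectation is $O(1+\varsigma)$. Consequently

$$|\sigma^2-\varsigma^2|\le C(1+\sigma+\varsigma)+o(1)\sigma\varsigma .$$

If either $\sigma$ or $\varsigma$ tends to infinity, their ratio tends to one.

Now restore the index $\kappa$. We have the variational formula

$$\varsigma_\kappa^2(t)=2\sup_\varphi\{2E(u\varphi)-t^{-1}\|\varphi\|^2-\mathcal E_\kappa(\varphi)\}.$$

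Since $\mathcal E_1\le\mathcal E_2\le2\mathcal E_1$, it gives

$$\tfrac12\varsigma_1^2(t)\le\tfrac12\varsigma_1^2(2t)\le\varsigma_2^2(t)\le\varsigma_1^2(t),$$

with equality in the middle under full collapsing. This proves the equivalences and the inequalities.

For the last assertion, $\|u\|=1$ and $\mathcal E_1(u)\le C/\{n\operatorname{Var}_\Pi(a)\}\to0$. Taking $\varphi$ proportional to $u$ gives $\varsigma_1^2(t)\ge2/\{t^{-1}+\mathcal E_1(u)\}\to\infty$. $\square$

# APPENDIX E: PROOF OF THEOREM 3

Here $\eta=\theta$ and $\kappa=1$, so that $A=J^{-1}$. Lemmas 1, 2 and 4 hold unchanged.

*Proof of (ii)*: By induction, $\bar T$ never decreases and every stamp is at most $1+\bar T$. Fix sweep $k$ and label the individuals in its order. Let $T_j(i)$ and $\bar T(i)$ be the values after its $i$th update. That update increases one stamp by

$$\Delta_i=\bar T(i-1)-\bar T(0)+b_i,\qquad b_i=1+\bar T(0)-T_i(0)\ge0,\qquad\sum_ib_i=n .$$

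Solving this recursion gives

$$\mathcal T_k-\mathcal T_{k-1}=\frac1n\sum_i(1+1/n)^{n-i}b_i\in[1,e].$$

In particular $\mathcal T_t\ge t$, and all stamps during sweep $k$ are within a constant of $\mathcal T_k$.

For a uniformly random order, each $b_i$ has mean one given the past. The increment then has conditional mean $(1+1/n)^n-1$. The law of large numbers for bounded martingale differences gives the limit $e-1$.

For the upper bound, an update of size $\Delta$ changes $\sum_j(T_j-\bar T)^2$ by $2\Delta-(1+1/n)\Delta^2$. This sum starts at zero and is nonnegative. Summing over all $nt$ updates,

$$\Big(\sum\Delta\Big)^2\Big/(nt)\le\sum\Delta^2\le2\sum\Delta .$$

Hence $\mathcal T_t=n^{-1}\sum\Delta\le2t$.

*Proof of (i)*: Let $P^{(k)}$ be the operator of sweep $k$. In the proof of Lemma 3, take

$$H_i=\sum_j\{\mathcal T_k-T_j(i)\}\,v\cdot\xi_j,\qquad H^{(k)}\varphi=H_n,\qquad H^{(0)}=0.$$

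The weights are bounded, $H_{i-1}-H_i=\Delta_i\,v\cdot\xi_i$, and

$$H_0=H^{(k-1)}\varphi+(\mathcal T_k-\mathcal T_{k-1})\sum_jv\cdot\xi_j .$$

For $j\le i$ the stamps $T_j(i)$ are monotone in the current order. For $j>i$ they are monotone in the previous order, or zero if $k=1$. By [A4′] and summation by parts,

$$\sum_j\{\mathcal T_k-T_j(i)\}V_j=n\{\mathcal T_k-\bar T(i)\}V+o(n).$$

The coefficient of $\xi_i$ in $H_i$ is $y=\{\mathcal T_k-\bar T(i-1)-1\}v$. Equation (10) holds for any bounded weights, and it gives

$$\nabla Y_i+nJy\simeq n\{\bar T(i)-\bar T(i-1)\}Jv=\Delta_iJv\simeq0 .$$

So (9) still holds. With $D$ defined from $P^{(k)}$, the summation by parts in (8) yields

$$\left|E\{f(\rho\varphi+H^{(k)}\varphi)\}-E\big[P^{(k)}f\,\{\rho\varphi+H^{(k-1)}\varphi-(\mathcal T_k-\mathcal T_{k-1})\mathcal L\varphi\}\big]\right|\le D(f)\varepsilon(\varphi)+\omega .$$

The proof of (11) now applies to any block of consecutive sweeps. One uses $H^{(k)}$ in $a_k$ and advances the diffusion by $\mathcal T_k-\mathcal T_{k-1}\in[1,e]$ at sweep $k$. The rest of Appendix C uses only (11), contraction and Lemma 4, which allows any order. The final law is therefore within $o(1)$ of $\mu_{1,\mathcal T_t}$. Theorem 1 for $M_0$ at time $\lfloor\mathcal T_t\rfloor$ proves (i).

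*Proof of (iii)*: Let $Q=n^{-1}\sum_iP_i$ and $e_i=f-P_if$. Since $Q$ is a positive self-adjoint contraction,

$$\sum_i\|e_i\|_\sim^2=n\tilde E\{f(f-Qf)\}\le n(\|f\|_\sim^2-\|Qf\|_\sim^2). \tag{12}$$

Identity (8) is replaced by

$$\sum_iE\{e_i(\rho\psi-v\cdot\xi_i)\}=nE\{(f-Qf)\rho\psi\}-E(f\nabla^*v).$$

Bound the left side as in Lemma 3, using Lemma 2(b) with $Y=\psi$ and $y=-v$. Here $\nabla Y+nJy=\varphi\nabla\chi$ has negligible mean square. We obtain

$$\left|E\{(f-Qf)\rho\varphi\}+n^{-1}E(f\mathcal L\varphi)\right|\le n^{-1/2}(\|f\|_\sim^2-\|Qf\|_\sim^2)^{1/2}\varepsilon(\varphi)+\omega .$$

Telescope as in Appendix C, with time step $1/n$ and no corrector. This proves (11) for $Q^m$, $m\le nt$, with diffusion time $m/n$.

By (12), for some $m\le n\sqrt t$ the function $q_m=Q^mq$ satisfies $\sum_i\|q_m-P_iq_m\|_\sim^2\le Ct^{-1/2}$. The Efron–Stein inequality, applied conditionally on $\eta$, gives

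$$\|q_m-E(q_m|\eta)\|^2\le\sum_i\|q_m-P_iq_m\|^2\to0.$$

As at the end of Lemma 4, the energy of $E(q_m|\eta)$ also tends to zero. The last part of Appendix C now shows that $\mu Q^{nt}$ is within $o(1)$ of $\mu_{1,t}$. $\square$

# APPENDIX F: PROOF OF PROPOSITION 1

Conditions [A1] and [A2] follow from the uniform law of large numbers. By (c), and by integration over a ball of radius $1/n$ about $\eta_0$, we have $\Pi(K^c)\le Cn^de^{-cn}$. This is [H].

For [A4] and [A4′], there are $e^{o(n)}$ sets $F$ to consider. Terms with $\Lambda_j$ above a large constant contribute an arbitrarily small multiple of $n$, uniformly in $F$. The remaining terms are uniformly bounded and Lipschitz, so a finite net of $\bar U$ suffices. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma show that every $\sum_{j\in F}V_j$ is within $o(n)$ of its mean. This gives both conditions.

For [A3], choose $a$ so that the eigenvalues of $J$ on $U$ are at least $4a$, and take $r$ small. If $\eta\in K'$ and $\ell(\eta)\ge\ell^*-c$ with $c$ small, then $|\nabla\ell(\eta)|\le C\sqrt c$. The completed log-likelihood has gradient $n\nabla\ell+\sum_j\xi_j$ at $\eta$.

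By Hoeffding's inequality, except with exponentially small probability given $\eta$, this gradient has norm at most $arn/2$ and the Hessian has eigenvalues at most $-2an$ on the ball of radius $r$. On the boundary of that ball, the completed log-likelihood is then at least $ar^2n/2$ below its value at $\eta$. By concavity, the same is true outside the ball. The posterior mass outside, given $S$, is at most $Cn^de^{-ar^2n/2}$, which proves [A3].

On the same event $S\in B$, so $\Pi(B^c)$ is negligible by (1). For $S\in B$, concavity makes the part of $g(X|S)$ outside a fixed small ball about $\hat\theta_S$ exponentially small in relative terms. Inside this ball, the negative Hessian has eigenvalues at least $an/2$, and the derivatives up to order four are $O(n)$. Expand the log-likelihood to third order and the prior to first order. The terms of order $n^{-1/2}$ are odd and integrate to zero, and the relative remainder is $O(n^{-1})$ uniformly on $B$. This is [L]. $\square$

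# REFERENCES

Ascolani, F., Manildo, P. & Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226, revised 2026.

Ascolani, F. & Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, **52**, 869-894.

Blanca, A. & Rafid, M.T. (2026). Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841.

Brascamp, H.J. & Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366-389.

Guihenneuc-Jouyaux, C. & Rousseau, J. (2005). Laplace expansions in Markov chain Monte Carlo algorithms. *J. Comput. Graph. Statist.*, **14**, 75-94.

Jonasson, J. (2026). The mixing time of mean-field Gibbs-Ornstein-Uhlenbeck processes. arXiv:2610.08103.

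Kamatani, K. (2011). Weak consistency of Markov chain Monte Carlo methods. arXiv:1103.5679.

Liu, J.S. (1994). The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. *J. Amer. Statist. Assoc.*, **89**, 958-966.

Liu, J.S., Wong, W.H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81**, 27-40.

Neal, R.M. & Hinton, G.E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models* (M.I. Jordan, Ed.), 355-368. Kluwer, Dordrecht.

Papanicolaou, G.C., Stroock, D. & Varadhan, S.R.S. (1977). Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*. Duke University, Durham.

Roberts, G.O. & Sahu, S.K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Statist. Soc. B*, **59**, 291-317.

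Sahu, S.K. & Roberts, G.O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statist. Comput.*, **9**, 55-64.
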